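# Azadkia–Chatterjee's dependence coefficient along a growing sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We follow the Azadkia–Chatterjee estimator $\widehat T_n$ and its self-normalized version $\mathcal I_n$ along one infinite sample with covariates in a separable metric space. Although $\widehat T_n$ is consistent in probability, it need not converge almost surely: for a functional covariate independent of the response, every number in $[-2,1]$ can be a limit point. Almost sure convergence holds if the maximal in-degree of the nearest neighbor graph is $o(n/\log\log n)$, and $o$ cannot be replaced by $O$. Our main result needs no condition on the degrees. Under independence and in the absence of ties, $\limsup \mathcal I_n/\sqrt{\log\log n}\le\sqrt3$ for every covariate distribution, and the value $\sqrt3$ is attained in $L^2([0,1])$. The classical constant $\sqrt2$ returns when individual degrees are negligible. The proof rests on a dimension-free bound for the speed at which a nearest neighbor graph can change.

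## 1 Introduction

Let $Y$ be a real response with continuous distribution function $F$, let $X$ be a covariate, and write $G_X(t)=P(Y\ge t\mid X)$. The coefficient
$$T(X,Y)=6\int \mathrm{Var}(G_X(t))\,dF(t)\tag{1}$$
equals $0$ exactly under independence and $1$ exactly when $Y$ is a function of $X$. It goes back to Trutschnig (2011), Dette et al. (2013) and Chatterjee (2021). Azadkia and Chatterjee (2021) built an estimator $\widehat T_n$ from the nearest neighbor graph of the covariates and proved that it converges almost surely when $X\in\mathbb R^p$. Shi et al. (2024) found its limiting null distribution. Deb et al. (2020) obtained strong consistency and a central limit theorem in general spaces, under conditions which force the nearest neighbor graph to have bounded degrees.

Hörmann and Strenger (2024) showed that for functional data the maximal in-degree $L_n$ can grow polynomially. Vertices of large in-degree are known as hubs (Radovanović et al., 2010). Despite the hubs, Hörmann and Strenger proved under continuity conditions that $\widehat T_n\to T(X,Y)$ in probability in every separable metric space. They also introduced a self-normalized statistic $\mathcal I_n$, which is asymptotically standard normal under independence if $L_n=o_P(n^{1/4})$.

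Both results concern one large sample at a time. We ask what an observer sees who recomputes the two statistics as curves keep arriving. *Does $\widehat T_n$ settle down, and how large can $\mathcal I_n$ become by chance?* The estimator need not settle down, and we determine the growth rate of $L_n$ at which this starts to happen. The statistic $\mathcal I_n$ always obeys an iterated logarithm bound, but the best universal constant is $\sqrt3$ instead of $\sqrt2$.

Laws of the iterated logarithm for geometric statistics are known in Euclidean space. Krebs (2021) treats stabilizing functionals, including nearest neighbor functionals, and Sakihara and Tsunoda (2026) treat the sparse regime. These results rely on local Euclidean geometry. Almost sure convergence of nearest neighbor classifiers has been studied since Wagner (1971); Györfi et al. (2026) review what is known in metric spaces. Closest to our first counterexample is an observation of Kumari and Pestov (2024, Section 1.3): random tie-breaking can destroy the strong consistency of the $k$-nearest neighbor rule if $k$ grows slowly. As in their example, a few labels will decide the outcome infinitely often. In ours there are no ties, and the cause is hubs. We know of no earlier law of the iterated logarithm for nearest neighbor graphs with unrestricted degrees.

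Section 2 deals with strong consistency and Section 3 with the iterated logarithm. Section 4 draws a consequence for sequential testing. The proofs are in Section 5.

## 2 Strong consistency of the estimator

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)$, where $X$ has law $\mu$ on a separable metric space $(H,d)$.

**Assumption 1.**

(a) $P(d(X_1,X_2)=d(X_1,X_3))=0$.

(b) $F$ is continuous.

(c) For $F$-almost all $t$, the function $x\mapsto G_x(t)$ is continuous at $\mu$-almost every point.

These are the conditions of Hörmann and Strenger, except that (a) is slightly stronger than their requirement that $d(X_1,X_2)$ have no atoms. It says that $d(x,X)$ has no atoms for $\mu$-almost all $x$, and it makes nearest neighbors unique.

Let $N(i)=N_n(i)$ be the index of the point closest to $X_i$ among the other points of $X_1,\dots,X_n$. With $F_n$ the empirical distribution function of the responses, the estimator is
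$$\widehat T_n=6\widehat Q_n-2,\qquad \widehat Q_n=\frac1n\sum_{i=1}^n\min\{F_n(Y_i),F_n(Y_{N(i)})\}.\tag{2}$$
We write
$$L_{j,n}=|\{i\le n:N(i)=j\}|,\qquad L_n=\max_jL_{j,n},\qquad S_n=\sum_{j=1}^nL_{j,n}^2,$$
and $f_n=|\{i\le n:N(N(i))=i\}|$. Note that $n\le S_n\le nL_n$.

**Theorem 1.** *Let Assumption 1 hold. Then $\widehat T_n\to T(X,Y)$ almost surely under either of the following conditions.*

*(i) $L_n=o(n/\log\log n)$ almost surely.*

*(ii) $H$ is a Hilbert space and $E\|X\|^2<\infty$. The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\mathrm{Var}(X)$ satisfy $\sum_k\lambda_k\log k<\infty$, and the first two principal component scores have a bounded joint density.*

Condition (ii) covers Brownian motion and, more generally, Gaussian processes with polynomially decaying eigenvalues. The next theorem shows that the rate in (i) is optimal, and that no decay of the eigenvalues can replace the density in (ii).

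**Theorem 2.** *Let $(e_l)$ be an orthonormal basis of $L^2([0,1])$, let $\tau_l>0$, and let $\omega_n\ge2$ be nondecreasing. There is an $X$ satisfying Assumption 1(a), with $|\langle X,e_l\rangle|\le\tau_l$ for all $l$, such that the following holds almost surely whenever $Y$ is independent of $X$ and $F$ is continuous.*

*(i) $L_n\le4\omega_n\,n/\log\log n$ for all large $n$.*

*(ii) $\liminf\widehat T_n\le-11/16$ and $\limsup\widehat T_n\ge13/16$.*

*(iii) If $\omega_n\to\infty$, the set of limit points of $(\widehat T_n)$ is $[-2,1]$.*

Assumption 1(c) is trivial under independence, so in these examples $\widehat T_n\to0$ in probability.

## 3 Main results

The test statistic of Hörmann and Strenger is $\mathcal I_n=\sqrt{n/(36W_n)}\,\widehat T_n$, where $W_n$ is the null variance of $\sqrt n\,\widehat Q_n$ given the graph. Their formula for it (Section 5.3 of their paper) can be written as
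$$nW_n=(n+S_n-2f_n)(c_1-c_0)+(n+f_n)(c_2-c_0)+n^2c_0,\tag{3}$$
where
$$c_0=-\frac{4(n+1)}{45n^2},\qquad c_1=\frac{(n+1)(4n-17)}{180n^2},\qquad c_2=\frac{(n+1)(n-2)}{18n^2}.$$
Hubs make the distribution of $\mathcal I_n$ skewed to the left. For the lower fluctuations we therefore need the constant
$$\kappa=\sup_{t>0}\frac{90}{t^2}\log\int_0^1e^{t(w^2-1/3)/2}\,dw.\tag{4}$$
The expression in (4) tends to $1$ as $t\to0$ and to $0$ as $t\to\infty$. It exceeds $1$ for small $t$, because $\int_0^1(w^2-1/3)^3dw>0$. Hence $\kappa>1$ and the supremum is attained. Numerically, $\kappa\approx1.10$.

**Theorem 3.** *Let Assumption 1(a) and (b) hold, and let $X$ and $Y$ be independent. Then almost surely*
$$-\sqrt{3\kappa}\le\liminf_{n\to\infty}\frac{\mathcal I_n}{\sqrt{\log\log n}}\le\limsup_{n\to\infty}\frac{\mathcal I_n}{\sqrt{\log\log n}}\le\sqrt3 .$$
*More precisely, let $c>3$ and $0<\gamma<(c-3)/2$. There is a constant $C$, depending only on $c$ and $\gamma$, such that for all $n_0\ge4$*
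$$P\Big(\frac{\mathcal I_n}{\sqrt{\log\log n}}\notin[-\sqrt{c\kappa},\sqrt c\,]\ \text{ for some }n\ge n_0\Big)\le C(\log n_0)^{-\gamma}.\tag{5}$$

Neither constant can be improved.

**Theorem 4.** *There is a bounded random element $X$ of $L^2([0,1])$ satisfying Assumption 1(a) such that, for every $Y$ independent of $X$ with continuous $F$, almost surely*
$$\limsup_{n\to\infty}\frac{\mathcal I_n}{\sqrt{\log\log n}}=\sqrt3,\qquad \liminf_{n\to\infty}\frac{\mathcal I_n}{\sqrt{\log\log n}}=-\sqrt{3\kappa}.$$

The number $3$ has the following informal explanation. A normalized random walk takes about $\log n$ essentially independent values up to time $n$, a bounded number in each doubling of the sample size. This gives $\sqrt{2\log\log n}$. In a nearest neighbor graph, groups of hubs can lose their edges at different speeds, so that one group after another dominates the variance. We prove that, on average, the graph can renew itself at most $O(\sqrt{\log n})$ times per doubling, and that this order is essentially attained. There are then $(\log n)^{3/2}$ trials, which gives $\sqrt{3\log\log n}$.

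The mechanism requires that, infinitely often, a single vertex carries almost all of $S_n$.

**Theorem 5.** *Consider the setting of Theorem 3.*

*(i) If $\limsup L_n^2/S_n<1$ almost surely, then $\limsup\mathcal I_n/\sqrt{\log\log n}\le\sqrt2$ almost surely.*

*(ii) If $L_n^2\log\log n/S_n\to0$ almost surely, then for both signs $\limsup\pm\mathcal I_n/\sqrt{\log\log n}=\sqrt2$ almost surely.*

**Remark 1.** The condition in (ii) is the analogue of Kolmogorov's condition for sums of independent variables. It holds if $L_n=o(\sqrt{n/\log\log n})$ almost surely, and in particular under the almost sure version of Hörmann and Strenger's assumption $L_n=o_P(n^{1/4})$.

## 4 Illustration: sequential testing

In the manner of Robbins (1970), reject independence as soon as $\mathcal I_n>\sqrt{c\log\log n}$ for some $n\ge n_0$.

**Corollary 1.** *Let Assumption 1 hold.*

*(i) For $c>3$ and $\alpha>0$ there is an $n_0$, depending only on $c$ and $\alpha$, for which this test has level $\alpha$.*

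*(ii) For $c<3$ there is a null distribution under which it rejects with probability one, for every $n_0$.*

*(iii) If $T(X,Y)>0$ and $L_n=o_P(n/\log\log n)$, it rejects with probability one.*

Parts (i) and (ii) follow from Theorems 3 and 4. For (iii), formula (3) gives $W_n=O(L_n)$. Weak consistency of $\widehat T_n$ (Hörmann and Strenger, 2024, Theorem 1) then shows that $\mathcal I_n/\sqrt{\log\log n}\to\infty$ in probability.

We have not tried to obtain a practical value of $n_0$. For a sequential independence test designed around a martingale, see Henzi and Law (2024).

## 5 Proofs

We write $U_i=F(Y_i)$, $\mathbf X=(X_i)_{i\ge1}$, $\mathcal F_n=\sigma(X_1,\dots,X_n)$ and $B_k=\{2^k,\dots,2^{k+1}\}$. The set of directed edges at time $n$ is $E_n=\{(i,N_n(i)):i\le n\}$. Constants $C$ and those implicit in $O(\cdot)$ may change from line to line. They never depend on the space or on the distribution of the data.

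### 5.1 Proof of Theorem 1

Both parts follow from one criterion.

**Proposition 1.** *Let Assumption 1 hold, and suppose that for every $\varepsilon>0$*
$$\frac1n\sum_{j=1}^nL_{j,n}\,1\{L_{j,n}>\varepsilon n/\log\log n\}\to0\quad\text{almost surely}.\tag{6}$$
*Then $\widehat T_n\to T(X,Y)$ almost surely.*

*Proof.* We have $T=6Q-2$ with $Q=\int EG_X^2(t)\,dF(t)$. By the Glivenko–Cantelli theorem we may replace $\widehat Q_n$ by $\widetilde Q_n=n^{-1}\sum_iU_i\wedge U_{N(i)}$. Its conditional mean is
$$E[\widetilde Q_n\mid\mathbf X]=\int\frac1n\sum_iG_{X_i}(t)G_{X_{N(i)}}(t)\,dF(t).$$
Partition $H$ into countably many Borel sets of diameter less than $\rho$. A point at distance at least $\rho$ from its nearest neighbor is alone in its set, so the proportion of such points tends to zero almost surely. Let $o_{\rho,t}(x)$ be the oscillation of $G_\cdot(t)$ on the open ball of radius $\rho$ around $x$. By the strong law of large numbers,
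$$\limsup_n\frac1n\sum_i|G_{X_i}(t)-G_{X_{N(i)}}(t)|\le E\,o_{\rho,t}(X).$$
For almost all $t$ the right side vanishes as $\rho\to0$, by Assumption 1(c). Fubini's theorem and dominated convergence give $E[\widetilde Q_n\mid\mathbf X]\to Q$ almost surely.

For $e=(i,j)$ put $\xi_e=U_i\wedge U_j-E[U_i\wedge U_j\mid\mathbf X]$. It remains to show that $\sum_{e\in E_n}\xi_e=o(n)$. The number $|E_{n+1}\triangle E_n|=2L_{n+1,n+1}+1$ has mean $3$ by exchangeability. By Markov's inequality and the Borel–Cantelli lemma, its sum over $2^k\le n<2^{k+1}$ is almost surely at most $k^22^k$ for large $k$. Given $\delta>0$, we can therefore choose $B_k'\subset B_k$, depending only on $\mathbf X$, with $|B_k'|\le1+k^2/\delta$, such that every $n\in B_k$ has an $n'\in B_k'$ with $|E_n\triangle E_{n'}|\le\delta2^k$.

Let $\varepsilon=\delta^2/8$, and let $E_n^\varepsilon$ consist of the edges $(i,j)\in E_n$ with $L_{j,n}\le\varepsilon n/\log\log n$. For large $n$ the squared total degrees in $E_n^\varepsilon$ sum to at most $4\varepsilon n^2/\log\log n$. The $U_i$ are independent given $\mathbf X$, so McDiarmid's inequality yields
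$$P\Big(\Big|\sum_{e\in E_n^\varepsilon}\xi_e\Big|>\delta n\Bigm|\mathbf X\Big)\le2(\log n)^{-4}.$$
This is summable over $n\in\bigcup_kB_k'$. Since $|\xi_e|\le1$, and $|E_n\setminus E_n^\varepsilon|=o(n)$ by (6), we obtain $\limsup n^{-1}|\sum_{e\in E_n}\xi_e|\le3\delta$ almost surely. ∎

*Proof of Theorem 1.* Condition (i) implies (6) directly. Under (ii), assume $EX=0$ and let $b$ bound the joint density. Put $q=\lfloor\sqrt{\log n}\rfloor$ and $\rho^2=\varepsilon/\log\log n$. Let $A_n$ be the set of points of norm at most $\log n$ that lie within $\rho$ of the span of the first $q$ eigenfunctions. Since $\sum_{l>q}\lambda_l=o(1/\log q)$, Markov's inequality gives $\mu(A_n)\to1$. By Hoeffding's inequality, almost surely only $o(n)$ sample points lie outside $A_n$.

The set $A_n$ is covered by $(3\rho^{-1}\log n)^q=o(n)$ balls of radius $2\rho$. Hence almost surely only $o(n)$ edges are longer than $4\rho$.

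Every ball of radius $4\rho$ has mass at most $16\pi b\rho^2$. Applying Hoeffding's inequality conditionally on $X_j$, we see that almost surely, for large $n$, no $X_j$ with $j\le n$ has more than $60b\rho^2n$ sample points within distance $4\rho$. A vertex of in-degree above $120b\rho^2n$ thus receives at least half of its edges from the long ones. As $\varepsilon$ is arbitrary, (6) follows. ∎

### 5.2 Proof of Theorem 2

From now on $X$ and $Y$ are independent, so the $U_i$ are i.i.d. uniform and independent of $\mathbf X$. We begin with a representation that is used in all remaining proofs. It is a version, for arbitrary degrees, of the Hájek representations in Deb et al. (2020) and Shi et al. (2024).

The Hoeffding decomposition of the minimum is
$$u\wedge v=\tfrac13+g(u)+g(v)+h(u,v),\qquad g(u)=\tfrac16-\tfrac12(1-u)^2.\tag{7}$$
Here $Eg(U_1)=Eh(u,U_1)=0$, $Eg^2(U_1)=1/45$ and $Eh^2(U_1,U_2)=1/90$.

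Consider a Hilbert space with an orthonormal basis $b_j$, $b_{ij}=b_{ji}$, indexed by the positive integers and by their unordered pairs. Define a linear map $\zeta$ on finitely supported vectors by $\zeta(b_j)=\sqrt{45}\,g(U_j)$ and $\zeta(b_{ij})=\sqrt{90}\,h(U_i,U_j)$. We encode the graph by
$$z_n=\frac1{\sqrt{45}}\sum_{j\le n}(L_{j,n}-1)b_j+\frac1{\sqrt{90}}\sum_{i\le n}b_{iN(i)},\qquad u_n=\frac{z_n}{\|z_n\|}.$$
Then
$$\|z_n\|^2=\frac{S_n-n}{45}+\frac{n+f_n}{90}\in\Big[\frac{S_n}{90},\frac{S_n}{45}\Big].\tag{8}$$

Without directions, a nearest neighbor graph is a forest, since edge lengths would decrease strictly around a cycle of length at least three. Each tree contains one pair of mutual nearest neighbors. We root it at a member of this pair, so that $N(v)$ is the parent of every other vertex $v$.

**Lemma 1.** *Let $z$ be a finitely supported vector determined by $\mathbf X$, whose nonzero pair coordinates lie on the edges of at most two nearest neighbor graphs. Then $E[e^{\zeta(z)}\mid\mathbf X]\le e^{C\|z\|^2}$. Consequently $P(|\zeta(z)|>x\|z\|\mid\mathbf X)\le2e^{-x^2/C}$.*

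*Proof.* Split $\zeta(z)$ into the vertex part and one part for each forest. If parents are revealed before their children, each part is a sum of martingale differences, bounded by a constant times the corresponding coordinate. Apply Hoeffding's lemma to each part and combine by Hölder's inequality. ∎

**Lemma 2.** *We have $n(\widehat Q_n-1/3)=\zeta(z_n)+R_n$, where*
$$P\big(|R_n|>C\sqrt{S_n}\,n^{-1/6}\log n\big)\le Cn^{-2}.$$
*Moreover, $\mathcal I_n=(1+O(1/n))\big(\zeta(u_n)+R_n/\|z_n\|\big)$.*

*Proof.* Let $\alpha(t)=n^{-1}\sum_j1\{U_j\le t\}-t$. Let $\nu_n$ be the empirical measure of the variables $U_i\wedge U_{N(i)}$, and let $\nu(dt)=2(1-t)\,dt$ be their common law. Then
$$n\widehat Q_n=\sum_iU_i\wedge U_{N(i)}+n\int\alpha\,d\nu_n,\qquad n\int\alpha\,d\nu=-2\sum_jg(U_j).$$
By (7), $R_n=n\int\alpha\,d(\nu_n-\nu)$.

Divide $[0,1]$ into $m=\lceil n^{1/3}\rceil$ equal intervals. The following bounds hold outside an event of probability $Cn^{-2}$.

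- $\sup|\alpha|\le C\sqrt{\log n/n}$, by the Dvoretzky–Kiefer–Wolfowitz inequality.
- On each interval, $\alpha$ oscillates by at most $C\sqrt{\log n/(nm)}$. This follows from Bernstein's inequality for increments between multiples of $1/n$, and from monotonicity of the empirical distribution function.
- Each interval $I$ satisfies $|\nu_n(I)-\nu(I)|\le C\sqrt{S_n\log n}/n$. This is McDiarmid's inequality given $\mathbf X$, since $U_j$ enters at most $L_{j,n}+1$ terms.

Approximating $\alpha$ by a step function gives $|R_n|\le C\sqrt{n\log n/m}+Cm\sqrt{S_n/n}\,\log n$, which proves the first claim. The second follows because (3) and (8) imply $nW_n=\|z_n\|^2+O(S_n/n)$. ∎

By Lemma 1, the pair part of $\zeta(z_n)$ is $o(n)$ almost surely, and so is $\sum_{j\le n}g(U_j)$. Hence
$$\widehat T_n=\frac6n\sum_{i=1}^ng(U_{N(i)})+o(1)\quad\text{almost surely}.\tag{9}$$
The function $6g$ maps $[0,1]$ increasingly onto $[-2,1]$.

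*Proof of Theorem 2.* Set $K_0=1$,
$$K_k=2^{\lceil\exp(\omega_{K_{k-1}}K_{k-1})\rceil},\qquad M_k=K_k/K_{k-1}.$$
Let $V_k$ be independent and uniform on $\{1,\dots,M_k\}$. Assign distinct basis functions $e(v_1,\dots,v_k)$ to the finite words in these digits, and put
$$X=\sum_{k\ge1}\varepsilon_k\sqrt{V_k}\;e(V_1,\dots,V_k).$$
There are finitely many words of each length. We can thus let $\varepsilon_k>0$ decrease so fast that $|\langle X,e_l\rangle|\le\tau_l$ for all $l$ and $\sum_{l>k}2M_l\varepsilon_l^2<\varepsilon_k^2$ for all $k$.

If the digits of $X$ and $X'$ first differ at position $k_0$, then
$$\|X-X'\|^2=\sum_{k\ge k_0}\varepsilon_k^2(V_k+V_k').$$
So a longer common prefix with $X$ means a smaller distance. Among points with the same $k_0$, the lexicographically smaller one is strictly closer. In particular Assumption 1(a) holds. We call the set of points with a given prefix of length $k$ a *$k$-cell*. It has mass $1/K_k$.

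(i) Given $n$, choose $k$ with $K_{k-1}^3\le n<K_k^3$. By Chernoff's bound, almost surely for large $n$, each $(k-1)$-cell contains between $2$ and $2n/K_{k-1}$ sample points. No edge then leaves such a cell, so $L_n\le2n/K_{k-1}$. Also $\log\log n\le\log(3\log K_k)\le2\omega_nK_{k-1}$, and (i) follows.

(ii), (iii) Fix a large $k$, and write $K=K_{k-1}$ and $t=\lfloor\log K_k/(9\log K)\rfloor$. Consider the sample sizes $K^{3l}$, $2\le l\le t$, all of which are at most $K_k^{1/3}$. With probability at least $1-K_k^{-1/3}$, no two points of these samples share a $k$-cell. In that case, in each $(k-1)$-cell the lexicographically smallest sample point, its *leader*, is the nearest neighbor of all the other sample points.

Call $l$ *fresh* if all leaders at time $K^{3l}$ arrived after time $K^{3(l-1)}$. By exchangeability this fails with probability at most $K\cdot K^{-3}$. So with probability at least $1-2K^{-2}$ there are at least $(t-1)/2$ fresh values of $l$. Their sets of leaders are disjoint and depend only on $\mathbf X$.

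Let $I\subset[0,1]$ be a closed interval with $|I|>\exp(-\sup_n\omega_n)$. Given such an $\mathbf X$, the probability that no fresh $l$ has $U_j\in I$ for all its leaders $j$ is at most $\exp(-|I|^K(t-1)/2)$. Here $t\ge e^{\omega_KK}/(C\log K)$, so $|I|^Kt$ grows at least exponentially in $K$.

All these exceptional probabilities are summable in $k$. Almost surely there are thus infinitely many $n$ at which $U_{N(i)}\in I$ for all but $n^{1/6}$ indices $i$. By (9), $(\widehat T_n)$ has a limit point in $6g(I)$. Since $e^{-2}<1/4$, we may take $I=[0,1/4]$ and $I=[3/4,1]$, which gives (ii). If $\omega_n\to\infty$, every interval with rational endpoints is allowed. As (9) excludes limit points outside $[-2,1]$, this gives (iii). ∎

### 5.3 Proof of Theorem 3

We first bound the tails of $\zeta(u_n)$ for a fixed graph. We then count how many essentially different directions $u_n$ takes during a block $B_k$.

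**Lemma 3.** *For $t\ge0$ we have $Ee^{tg(U_1)}\le e^{t^2/90}$ and $Ee^{-tg(U_1)}\le e^{\kappa t^2/90}$.*

*Proof.* The second bound is the definition of $\kappa$. With $s=t/2$, the first is equivalent to
$$\int_0^{\sqrt s}e^{-w^2}dw\le\sqrt s\,e^{-s/3+2s^2/45}.$$
Both sides vanish at $s=0$. With $y=2s/3$, the derivative of the right side divided by that of the left side is $(1-y+2y^2/5)e^{y+y^2/10}$. This function equals $1$ at $y=0$, and its derivative $(y^2/5+2y^3/25)e^{y+y^2/10}$ is nonnegative. ∎

**Lemma 4.** *Consider a deterministic sequence of nearest neighbor graphs with $n\to\infty$ vertices, and numbers $x\to\infty$ with $x=o(\sqrt n)$. Let $z$ arise from $z_n$ by setting some coordinates, possibly none, to zero, with $\|z\|\ge\|z_n\|/2$. Then*
$$P(\zeta(z)>x\|z\|)\le e^{-(1+o(1))x^2/2},\qquad P(\zeta(z)<-\sqrt\kappa\,x\|z\|)\le e^{-(1+o(1))x^2/2}.$$
*If in addition $xL_n=o(\sqrt{S_n})$, then $P(\pm\zeta(z)>x\|z\|)=e^{-(1+o(1))x^2/2}$ for both signs.*

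*Proof.* Write $\zeta(z)=\sum_vD_v$ with $D_v=a_vg(U_v)+w_vh(U_v,U_{N(v)})$. Here $a_v\in\{0,L_{v,n}-1\}$ and $w_v\in\{0,1,2\}$, with $w_v=0$ at the roots. If parents precede children, the $D_v$ are martingale differences.

Fix a real $r\ne0$ and put $t=rx/\|z\|$, so that $t\to0$. Let $s_v$ be the conditional variance of $D_v$ given the past, and $\Lambda_v\ge0$ the logarithm of the conditional expectation of $e^{tD_v}$. Both depend only on $U_{N(v)}$ and are constant at the roots. We have
$$\sum_vEs_v=\|z\|^2,\qquad E\exp\Big(t\zeta(z)-\sum_v\Lambda_v\Big)=1 .$$

Let $\kappa_r=1$ for $r>0$ and $\kappa_r=\kappa$ for $r<0$. Fix $\delta>0$ and then a large $K=K(\delta)$. If $a_v>K$, then $s_v=a_v^2/45+O(a_v)$, so $|s_v-Es_v|\le\delta Es_v$. For these $v$, Hölder's inequality and Lemma 3 give
$$\Lambda_v\le(1+\delta)\kappa_rt^2a_v^2/90+C_\delta t^2\le(1+2\delta)\kappa_rt^2s_v/2 .$$
If $a_v\le K$, then $tD_v\to0$ uniformly, and $\Lambda_v=(1+o(1))t^2s_v/2$.

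Group the variables $s_v$ with $a_v\le K$ according to the parent $j$. The group sums are independent and bounded by $C_KL_{j,n}$. By Hoeffding's inequality and (8), the event
$$A=\Big\{\Big|\sum_vs_v-\|z\|^2\Big|\le2\delta\|z\|^2\Big\}$$
satisfies $P(A^c)\le2e^{-n/C_\delta}$. Lemma 1 and the Cauchy–Schwarz inequality then give $E[e^{t\zeta(z)};A^c]\to0$. Bounding $\sum\Lambda_v$ on $A$ and letting $\delta\to0$, we obtain
$$\limsup x^{-2}\log Ee^{t\zeta(z)}\le\kappa_rr^2/2 .$$
Markov's inequality with $r=1$ and with $r=-1/\sqrt\kappa$ proves the two upper bounds.

Under the additional condition, $\Lambda_v=(1+o(1))t^2s_v/2$ uniformly in all $v$. The upper bound then holds with $\kappa_r$ replaced by $1$, and eventually
$$1\le e^{-(1-3\delta)r^2x^2/2}Ee^{t\zeta(z)}+E[e^{t\zeta(z)};A^c].$$
Thus $x^{-2}\log Ee^{t\zeta(z)}\to r^2/2$ for every $r$. By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), $\zeta(z)/(x\|z\|)$ satisfies a large deviation principle with speed $x^2$ and rate function $y^2/2$. This is the last claim. ∎

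Since the two upper bounds hold along every sequence of graphs, they are uniform in the graph.

Let $\mathcal N_k(\varepsilon)$ be the smallest size of an $\varepsilon$-net of $\{u_n:n\in B_k\}$ consisting of points of this set, and put $J_k=\sum_{l\ge0}8^{-l}\mathcal N_k(2^{-l})$. The next lemma is the usual chaining argument.

**Lemma 5.** *For $\delta>0$, $x\ge2$ and either sign,*
$$P\Big(\max_{n\in B_k}\pm\zeta(u_n)>(1+\delta)x\Bigm|\mathbf X\Big)\le C_\delta J_k\Big(\max_{n\in B_k}P(\pm\zeta(u_n)>x\mid\mathbf X)+e^{-x^2}\Big).$$

*Proof.* Take a minimal $2^{-l}$-net for each $l$. It has at most $8^lJ_k$ points, and for large $l$ it is the whole set. Link each of its points to a closest point of the previous net. By Lemma 1, the increment of $\zeta$ along such a link exceeds $C2^{-l}\sqrt l\,x$ in modulus with probability at most $2e^{-lx^2}$. Choose $l_0$ with $\sum_{l>l_0}C2^{-l}\sqrt l\le\delta$, and take a union bound over the net of level $l_0$ and over all links of higher levels. ∎

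The geometric content of Theorem 3 is the following bound.

**Proposition 2.** *Under Assumption 1(a), for $k\ge1$ and $0<\varepsilon\le1$,*
$$E\,\mathcal N_k(\varepsilon)\le C\big(\varepsilon^{-2}+\sqrt k\,\varepsilon^{-1}\big).$$
*In particular $EJ_k\le C\sqrt k$.*

We prepare its proof by studying the step from $n$ to $n+1$. We drop the index $n$, writing $L_j=L_{j,n}$, $S=S_n$ and so on, and mark quantities at time $n+1$ by a prime. The new point has nearest neighbor $j^*=N'(n+1)$ and captures the set $D=\{i\le n:N'(i)=n+1\}$. Put
$$\ell=|D|,\qquad \ell_j=|\{i\in D:N(i)=j\}|,\qquad \theta=\frac{\ell+1}{\sqrt{S'}}\le2 .$$
Then $L'_{n+1}=\ell$, and $L_j'=L_j-\ell_j+1\{j=j^*\}$ for $j\le n$. Only $2\ell+1$ edges are added or removed, so
$$|\sqrt S-\sqrt{S'}|\le2\theta\sqrt{S'},\qquad\|z'-z\|\le C\theta\|z'\|,\qquad\|u'-u\|\le C\theta.\tag{10}$$
By exchangeability we may average over which of the $n+1$ points came last. Since $\sum_j(L_j'+1)^2\le4S'$ and $\sum_iL'_{N'(i)}=S'$, this gives
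$$E\theta^2\le\frac4{n+1},\qquad E\frac{L'_{j^*}}{S'}=\frac1{n+1}.\tag{11}$$

The conditional mean of the step is governed by two vectors,
$$v_j=P(j^*=j\mid\mathcal F_n),\qquad q_i=P(i\in D\mid\mathcal F_n).$$
Here $v_j$ is the mass of the Voronoi cell of $X_j$. The number $q_i$ is the mass of the open ball around $X_i$ of radius $d(X_i,X_{N(i)})$. It is the hazard of the edge leaving $i$, and it stays constant while that edge survives. By Assumption 1(a), $q_i$ is distributed as the minimum of $n-1$ independent uniform variables. Writing $q^*$ for the largest of all $q_i$ and $q_i'$, we get
$$Eq_i^2\le2n^{-2},\qquad P(q^*>10n^{-1}\log n)\le Cn^{-4}.\tag{12}$$

**Lemma 6.** *We have $a_n:=E[\|v\|^2/S]\le256/n^2$.*

*Proof.* Since $\|v\|^2=E[v_{j^*}\mid\mathcal F_n]$, we have $a_n=E[v_{j^*}/S]$. Up to a null set, the old cell of $j^*$ lies in the union of the new cells of $j^*$ and $n+1$. On $\{\theta\le1/4\}$ we have $S\ge S'/4$. Exchangeability and the Cauchy–Schwarz inequality yield
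$$E\Big[\frac{v_{j^*}}S;\theta\le\tfrac14\Big]\le4E\frac{v'_{j^*}+v'_{n+1}}{S'}=\frac4{n+1}E\frac{\sum_j(L_j'+1)v_j'}{S'}\le\frac8n\sqrt{a_{n+1}} .$$
By (11), $P(\theta>1/4)\le64/n$. As $v_{j^*}/S\le\|v\|/\sqrt{nS}$, the event $\{\theta>1/4\}$ contributes at most $8\sqrt{a_n}/n$. Hence $a_n\le8(\sqrt{a_n}+\sqrt{a_{n+1}})/n$ for all $n$. The number $\bar a=\sup_{m\ge n}a_m$ is at most $1$ and satisfies $\bar a\le16\sqrt{\bar a}/n$, which proves the claim. ∎

Give the edge leaving $i$ the weight $L_{N(i)}/S$. These weights sum to one. The weighted mean and variance of the hazards are
$$\bar q_n=\frac1S\sum_iL_{N(i)}q_i,\qquad \sigma_n^2=\frac1S\sum_iL_{N(i)}x_i^2,\qquad\text{where }x_i=q_i-\bar q_n .$$
The next lemma adapts a principle familiar from demography (Vaupel et al., 1979): the mean hazard of a population falls at a rate given by the variance of the hazards. We have to show that new edges cannot make up for much of this fall.

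**Lemma 7.** *We have $\sum_{2^k\le n<2^{k+1}}E\sigma_n^2\le Ck2^{-k}$.*

*Proof.* Start from
$$S'(\bar q_{n+1}-\bar q_n)=\sum_{i\le n+1}L'_{N'(i)}(q_i'-\bar q_n).$$
The terms with $i\in D$ contribute at most $q^*\ell^2$, and the term $i=n+1$ at most $q^*L'_{j^*}$. Every other term equals $(L_{N(i)}-\ell_{N(i)}+1\{N(i)=j^*\})x_i$. Using $\sum_{i\le n}L_{N(i)}x_i=0$, we find
$$S'(\bar q_{n+1}-\bar q_n)\le-\Gamma+2q^*(\ell^2+L'_{j^*}),\qquad \Gamma=\sum_{i\le n}\ell_{N(i)}x_i+\sum_{i\in D}L_{N(i)}x_i .$$
Note that $|\Gamma|\le2q^*\sum_j\ell_jL_j\le2q^*\min\{\ell\sqrt S,S\}$. If $\theta\le1/4$, then (10) gives $|\Gamma/S-\Gamma/S'|\le Cq^*\theta^2$. If $\theta>1/4$, then $\bar q_{n+1}-\bar q_n+\Gamma/S\le3q^*\le48q^*\theta^2$. In both cases
$$\bar q_{n+1}-\bar q_n\le-\frac\Gamma S+Cq^*\Big(\theta^2+\frac{L'_{j^*}}{S'}\Big).\tag{13}$$

Next,
$$E[\Gamma\mid\mathcal F_n]=\sum_j\Big(\sum_{N(i)=j}q_i\Big)\Big(\sum_{N(i)=j}x_i\Big)+\sum_iL_{N(i)}q_ix_i .$$
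Again because $\sum_iL_{N(i)}x_i=0$, we may replace $q_i$ by $x_i$ in both sums. The first becomes a sum of squares and the second becomes $S\sigma_n^2$. Taking expectations in (13) and using (11) and (12), we obtain
$$E\sigma_n^2\le E\bar q_n-E\bar q_{n+1}+Cn^{-2}\log n .$$
Sum over $n$, and note that $0\le E\bar q_n\le Cn^{-1}\log n$ by (12). ∎

*Proof of Proposition 2.* Let $P_n$ be the projection onto the coordinates whose indices are all at most $n$. Write $u_{n+1}-u_n=\varphi_n+\eta_n$ with
$$\varphi_n=u_{n+1}-P_nu_{n+1},\qquad\eta_n=P_nu_{n+1}-u_n .$$
The $\varphi_n$ have disjoint supports. By (10) and (11), $E\|\varphi_n\|^2+E\|\eta_n\|^2\le C/n$.

We bound the drift $d_n=E[\eta_n\mid\mathcal F_n]$. Put $y_i=b_{N(i)}/\sqrt{45}+b_{iN(i)}/\sqrt{90}$. By the Cauchy–Schwarz inequality, for real $t_i$,
$$\Big\|\sum_it_iy_i\Big\|^2\le\sum_iL_{N(i)}t_i^2.\tag{14}$$
The change in the old coordinates of $z$ is
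$$\Delta=P_nz'-z=b_{j^*}/\sqrt{45}-\sum_{i\in D}y_i .$$
By (8) and (14), $\|\Delta\|\le C\|z\|$. Let $\Pi$ be the projection onto the orthogonal complement of $z$. We claim that
$$\big\|\eta_n-\Pi\Delta/\|z\|\big\|\le C\theta^2.\tag{15}$$
For $\theta$ below a small absolute constant, Taylor expansion of $z\mapsto z/\|z\|$ gives $u'-u=\Pi(z'-z)/\|z\|+O(\theta^2)$. Applying $P_n$, which commutes with $\Pi$, yields (15). For larger $\theta$, (15) holds because its left side is bounded.

Now $E[\Delta\mid\mathcal F_n]=\sum_jv_jb_j/\sqrt{45}-\sum_iq_iy_i$. Since $\sum_iy_i=z+\sum_{j\le n}b_j/\sqrt{45}$ and $\Pi z=0$, inequality (14) gives
$$\Big\|\Pi\sum_iq_iy_i\Big\|\le\sigma_n\sqrt S+\bar q_n\sqrt n\le2\sigma_n\sqrt S+\|q\| .$$
The last step uses $\bar q_n\sqrt n\le\|x\|+\|q\|$ and $\|x\|^2\le S\sigma_n^2$. Combining (11), (12), (15) and Lemma 6, we get $E\|d_n\|\le C(E\sigma_n+1/n)$. By Lemma 7 and the Cauchy–Schwarz inequality,
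$$\sum_{2^k\le n<2^{k+1}}E\|d_n\|\le C\sqrt k .$$

Let $\tau_0=2^k$, and let $\tau_{i+1}$ be the first $n\in B_k$ after $\tau_i$ with $\|u_n-u_{\tau_i}\|>\varepsilon$, or $2^{k+1}$ if there is none. These are stopping times, and the points $u_{\tau_i}$ form an $\varepsilon$-net. Whenever $\|u_{\tau_{i+1}}-u_{\tau_i}\|>\varepsilon$, one of the sums of $\varphi_n$, of $\eta_n-d_n$, or of $d_n$ over $\tau_i\le n<\tau_{i+1}$ has norm above $\varepsilon/3$.

By orthogonality of the $\varphi_n$, the expected number of intervals of the first kind is at most $9\varepsilon^{-2}\sum E\|\varphi_n\|^2\le C\varepsilon^{-2}$. The same bound holds for the second kind, because martingale increments between bounded stopping times are orthogonal in $L^2$. For the third kind the expected number is at most $3\varepsilon^{-1}\sum E\|d_n\|\le C\sqrt k/\varepsilon$. ∎

*Proof of Theorem 3.* Choose $3+2\gamma<c'<c''<c$, and $\delta>0$ with $(1+\delta)^2c''<c$. Let $x=\sqrt{c''\log k}$. By Lemma 4, for all $k$ beyond a threshold depending only on $c'$ and $c''$, and all $n\in B_k$, the events $\{\zeta(u_n)>x\}$ and $\{\zeta(u_n)<-\sqrt\kappa\,x\}$ have conditional probability at most $k^{-c'/2}$. Lemma 5 and Proposition 2 give
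$$P\Big(\zeta(u_n)\notin[-(1+\delta)\sqrt\kappa\,x,(1+\delta)x]\text{ for some }n\in B_k\Big)\le C_\delta k^{(1-c')/2}.$$
The sum of these bounds over $k\ge k_0$ is $O(k_0^{-\gamma})$. Since $\log\log n\sim\log k$ on $B_k$, Lemma 2 yields (5). Letting $n_0\to\infty$ and then $c\downarrow3$ gives the almost sure statement. ∎

### 5.4 Proof of Theorem 4

The building block is the configuration of an origin and many orthonormal vectors, which Hörmann and Strenger use to exhibit a hub. We take many copies and tune the rates at which they lose their edges.

*Parameters.* Let $\Lambda(t)=\log Ee^{-tg(U_1)}$, let $I$ be its Legendre transform, and let $t^*$ attain the supremum in (4). At $t^*$ the function $\Lambda$ touches $\kappa t^2/90$ from below. Hence
$$a^*:=\Lambda'(t^*)=\frac{\kappa t^*}{45},\qquad I(a^*)=\frac{45(a^*)^2}{2\kappa}.$$
For $m\ge m_0$, with $m_0$ large, let $r_m=m$ if $m$ is even and $r_m=\lfloor3\log m/(2I(a^*))\rfloor$ if $m$ is odd. Put $K=K_m=\lfloor\sqrt m\rfloor$ and $n_m=\lceil\exp(m\log^2m)\rceil$. Then
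$$\log\log n_m\sim\log m,\qquad n_m/n_{m-1}\ge\tfrac12\exp(\log^2m).\tag{16}$$
For $1\le l\le K$ set
$$p_{m,l}=\frac{2Kl\log m}{n_m},\qquad\pi_{m,l}=m^{-(2K-l)^2},\qquad n_{m,l}=\lfloor(2-l/K)n_m\rfloor .$$

*The distribution.* Generation $m$ consists of $K$ groups, each made up of $r_m$ *stars*. A star $\alpha$ in group $l$ has one *core* of mass $m/n_m$, and $\lceil\pi_{m,l}/p_{m,l}\rceil$ *leaves* of mass $p_{m,l}$ each. With orthonormal functions $e,e',e_\alpha,e_{\alpha,i}$, the core and the $i$-th leaf are the segments
$$\{2e_\alpha+se':0\le s\le\tfrac12\},\qquad\{2e_\alpha+e_{\alpha,i}+se:0\le s\le\tfrac12\}.$$
On each segment the mass is spread uniformly. Generation $m$ has total mass at most $e^{-m}$. The remaining mass goes to the core of one further star, which has no leaves and counts as generation $0$. Distances from a fixed point have no atoms, so Assumption 1(a) holds.

The squared distance between points with parameters $s$ and $s'$ is

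- $(s-s')^2\le1/4$ within a segment;
- $1+s^2+s'^2\le3/2$ between the core and a leaf of one star;
- $2+(s-s')^2\le9/4$ between two leaves of one star;
- at least $8$ between different stars.

*The graph.* By (16), union bounds and the Borel–Cantelli lemma, the following statements hold almost surely for large $m$.

1. Every core of generation at most $m$, and every leaf of generation less than $m$, contains at least two of the first $n_m$ points. Indeed, a segment of mass $p$ fails to do so with probability at most $Ce^{-n_mp/2}$. There are at most $m^2$ cores of generation $m$. The earlier segments have mass at least $1/n_{m-1}$, so there are at most $n_{m-1}$ of them.
2. None of the first $2n_m$ points lies in a core of generation greater than $m$. The failure probability is at most $2n_m\sum_{m'>m}(m')^3/n_{m'}$.
3. None of the first $2n_m$ points lies in a generation greater than $m^2$. The failure probability is at most $Cn_me^{-m^2}$.

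Fix $n=n_{m,l}$, and call a sample point *lonely* if it is alone on its segment. Lonely points lie on leaves of generation at least $m$. In a star of generation $m$, all lonely points have the same nearest neighbor, namely the core point with the smallest parameter. We call it the *hub* of the star.

Every other edge either joins nearest neighbors with respect to $s$ within a segment, or does so within a star with empty core, or starts from a point that is alone in its star. The first two kinds add at most $2$ each to any in-degree. By statement 3 there are at most $m^5$ edges of the third kind.

The expected number of lonely points on the leaves of a star in group $l'$ of generation $m$ is, uniformly in $l$ and $l'$,
$$(1+o(1))\,n\,\pi_{m,l'}e^{-np_{m,l'}}=(1+o(1))\,n\,m^{l^2-4K^2}\,m^{-(l-l')^2}.\tag{17}$$
All these numbers are $n_m^{1-o(1)}$. Changing one observation changes such a count by at most $2$. By McDiarmid's inequality, almost surely for large $m$, all the counts are within $n_m^{2/3}$ of their means.

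Thus $\sqrt{45}\,z_n$ differs by $O(m^5\sqrt{n_m})$ in norm from a vector supported on the hubs, with entries of the form (17). Since $\sum_{l'\ne l}m^{-2(l-l')^2}\to0$, group $l$ dominates. If $\mathcal H_{m,l}$ denotes the set of its hubs at time $n_{m,l}$, then
$$\max_{l\le K}\Big\|u_{n_{m,l}}-r_m^{-1/2}\sum_{j\in\mathcal H_{m,l}}b_j\Big\|\to0 .$$
Lemmas 1 and 2 and the Borel–Cantelli lemma now show that almost surely, uniformly in $l$,
$$\mathcal I_{n_{m,l}}=Z_{m,l}+o(\sqrt{\log m}),\qquad Z_{m,l}=\sqrt{\frac{45}{r_m}}\sum_{j\in\mathcal H_{m,l}}g(U_j).\tag{18}$$

*The fluctuations.* The sets $\mathcal H_{m,l}$ are disjoint, so the $Z_{m,l}$ are independent given $\mathbf X$. For even $m$ and $0<c<3$, the moderate deviation theorem for bounded i.i.d. variables (Dembo and Zeitouni, 1998, Theorem 3.7.1) gives
$$P(Z_{m,l}>\sqrt{c\log m}\mid\mathbf X)=m^{-c/2+o(1)}.$$
For odd $m$ and $0<a<a^*$, Cramér's theorem (ibid., Theorem 2.2.3) gives
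$$P(Z_{m,l}\le-a\sqrt{45r_m}\mid\mathbf X)=m^{-3I(a)/(2I(a^*))+o(1)}.$$
Here $I(a)<I(a^*)$ and $a\sqrt{45r_m}\sim(a/a^*)\sqrt{3\kappa\log m}$.

There are $\lfloor\sqrt m\rfloor$ values of $l$ for each $m$, so in both cases the probabilities have infinite sum. By the second Borel–Cantelli lemma, both kinds of events occur infinitely often. Let $c\uparrow3$ and $a\uparrow a^*$, and combine (16), (18) and Theorem 3. ∎

### 5.5 Proof of Theorem 5

(i) Let $\mathcal C_n=\{(i,i',j):N_n(i)=N_n(i')=j\}$, so that $|\mathcal C_n|=S_n$. The vector $z_n$ is the sum of $(b_j-b_i)/\sqrt{45}+b_{ij}/\sqrt{90}$ over $(i,j)\in E_n$. The squared norm of this sum over a subset of $E_n$ is at most a constant times the number of ordered pairs of edges in the subset, equal or not, with a common head. Applying this to $E_n\setminus E_m$ and $E_m\setminus E_n$ gives
$$\|z_n-z_m\|^2\le C|\mathcal C_n\triangle\mathcal C_m|.\tag{19}$$
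Define
$$\beta_n=\log\frac{S_{n+1}}{|\mathcal C_n\cap\mathcal C_{n+1}|},\qquad\gamma_n=\log\frac{S_n}{|\mathcal C_n\cap\mathcal C_{n+1}|}.$$
Every triple in $\mathcal C_{n+1}\setminus\mathcal C_n$ contains $n+1$. In the notation of Section 5.3,
$$1-e^{-\beta_n}\le(\ell^2+2L'_{j^*})/S' .$$
The right side has mean at most $C/n$ by (11). By hypothesis, its upper limit is almost surely less than $1$. Hence, from a random $n_0$ on, $\beta_n$ is bounded by a random multiple of it. For every $\delta>0$ it follows that $\sum_{n\ge n_0}\beta_n(\log n)^{-1-\delta}<\infty$ almost surely. The partial sums of $\gamma_n-\beta_n=\log(S_n/S_{n+1})$ are at most $\log S_{n_0}$, so summation by parts gives the same conclusion for $\gamma_n$.

Suppose that $n_0\le m<n$ and $s:=\sum_{m\le t<n}(\beta_t+\gamma_t)\le1$. Then $S_t\le eS_m$ for $m\le t\le n$, and
$$|\mathcal C_n\triangle\mathcal C_m|\le\sum_{m\le t<n}(\beta_tS_{t+1}+\gamma_tS_t)\le esS_m .$$
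By (19), $\|u_n-u_m\|^2\le Cs$. Consequently, for large $k$,
$$\mathcal N_k(\varepsilon)\le1+C\varepsilon^{-2}\sum_{2^k\le n<2^{k+1}}(\beta_n+\gamma_n).$$
Thus $\sum_kk^{-1-\delta}J_k<\infty$ almost surely for every $\delta>0$. Apply Lemmas 4 and 5 with $x=\sqrt{c\log k}$, $c>2$. The resulting conditional probabilities are summable, and Lemma 2 gives (i).

(ii) Given $\mathbf X$, the last statement of Lemma 4 now applies, so the preceding argument gives the upper bound for both signs.

For the lower bound take $n_m$ as in (16). Obtain $\tilde z_m$ from $z_{n_m}$ by setting to zero all coordinates that involve an index at most $n_{m-1}$. By exchangeability,
$$E\frac{\|z_{n_m}-\tilde z_m\|^2}{\|z_{n_m}\|^2}\le\frac{2n_{m-1}}{n_m}.$$
This is summable, so the ratio tends to zero almost surely. By Lemma 1, $\zeta(z_{n_m}-\tilde z_m)=o(\|z_{n_m}\|\sqrt{\log m})$ almost surely.

Given $\mathbf X$, the variables $\zeta(\tilde z_m)$ are independent, and Lemma 4 gives
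$$P(\pm\zeta(\tilde z_m)>\sqrt{c\log m}\,\|\tilde z_m\|\mid\mathbf X)=m^{-c/2+o(1)}.$$
For $c<2$ these probabilities have infinite sum. The second Borel–Cantelli lemma and Lemma 2 complete the proof. ∎
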